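# The Exact Constant Step Size Threshold for Global Convergence of a Modified Three-Term Hestenes–Stiefel Method on Smooth Nonconvex Functions

Claude

*Autonomous unpublished manuscript*

Baluch, Salleh, and Alhawarat modified the three-term Hestenes–Stiefel method by adding $\mu|g_k^Td_{k-1}|$, with $\mu>1$, to its denominators, and they studied it under a Wolfe line search. We ask what the size of $\mu$ buys, and we show that it determines exactly how long a step can be taken with no line search. With a constant step $\alpha$, the gradients tend to zero for every starting point and every function that is bounded below and has an $L$-Lipschitz gradient if and only if $\alpha L\le h(\mu)$. The function $h$ is explicit, increases from $1/2$ to $1$, and equals $4/(3\sqrt3)$ at the value $\mu=2$ used by those authors. Up to the threshold, a gradient of norm at most $\varepsilon$ is reached in $O(\varepsilon^{-2})$ iterations. For each larger step, there is a smooth function of two variables with bounded level sets on which the method cycles from an open set of starting points. We also find the threshold for every intermediate bound on the negative curvature. On convex functions, the objective is guaranteed to decrease at every step exactly when $\alpha\le1/L$.

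## 1. Introduction

Conjugate gradient (CG) methods go back to Hestenes and Stiefel (HS) [1]. They store only a few vectors and are therefore widely used for large problems of the form

$$\min f(x),\qquad x\in\mathbb R^n. \tag{1}$$

Starting from $x_0$, they compute

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

where $d_k$ combines the gradient $g_k=\nabla f(x_k)$ with the previous direction. We write $y_k=g_{k+1}-g_k$. Most convergence results require $\alpha_k$ to come from a line search; see the survey [2]. Zhang et al. [3] introduced a three-term HS direction that is a descent direction for any step, provided that its denominator does not vanish. Baluch et al. [4] enlarged this denominator by a term weighted with a parameter $\mu>1$. Following them, we call the result the BZA method.

Less is known without a line search. Sun and Zhang [5] and Labat and Idier [6] use step formulas that shorten the step when the direction becomes long. A constant step gives no such protection. The closest result known to us is that the Polak–Ribière–Polyak (PRP) method converges with a constant step below $1/(4L)$, where $L$ is a Lipschitz constant of the gradient; see Dai and Yuan [7] and Dai [8]. Das Gupta et al. [9] computed worst-case values of $\|d_k\|/\|g_k\|$ for two-term methods with an exact line search on strongly convex functions. For gradient descent, Rotaru et al. [10] gave an exact analysis of constant steps under upper and lower curvature bounds.

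This paper determines all constant steps for which BZA converges on all functions that are bounded below and have an $L$-Lipschitz gradient. They are the steps with

$$\alpha L\le h(\mu):=\sqrt{\frac{8\mu^2(1+w)}{(3+w)^3}},\qquad w=\sqrt{1+8(\mu-1)^2}. \tag{3}$$

For every $\mu>1$, this range is more than twice as long as the PRP range quoted above. For $\mu=2$, it is more than three times as long.

Sufficiency follows by bounding $\|d_k\|/\|g_k\|$ inductively, which is also the approach used for PRP. Most of the work lies in necessity, because a long sequence of worst-case steps has to be realized by a single function. The use of cycles as counterexamples goes back to Powell [11], and Goujaud et al. [12] construct cycles of first-order methods from interpolation conditions. We combine those conditions with an explicit family of zigzag trajectories through which the method can be steered slowly.

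Section 2 gives the algorithm and the general threshold formula. Section 3.1 proves convergence, Section 3.2 proves that the threshold cannot be raised, and Section 3.3 gives numerical values. Section 4 contains the conclusion.

## 2. Motivation and Formulas

The BZA direction is $d_0=-g_0$ and

$$d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^Ty_k)\,d_k-(g_{k+1}^Td_k)\,y_k}{d_k^Ty_k+\mu|g_{k+1}^Td_k|}. \tag{4}$$

The convergence statements in [4] are the same for all $\mu>1$, and an exact line search removes $\mu$ from (4) altogether. The parameter should matter most when the steps are far from exact. Indeed, for $\mu=0$ the denominator can vanish at the first iteration, however short the step is. This suggests studying the following algorithm.

**Algorithm A.**

*Step 0.* Fix $x_0\in\mathbb R^n$, $\mu>1$, and $\alpha>0$. Put $d_0=-g_0$ and $k=0$.

*Step 1.* If $g_k=0$, stop.

*Step 2.* Put $x_{k+1}=x_k+\alpha d_k$ and obtain $d_{k+1}$ from (4).

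*Step 3.* Increase $k$ by one and return to Step 1.

Each iteration uses one gradient and no function value.

For $L>0$ and $0\le m\le L$, let $\mathcal F_{m,L}$ be the class of differentiable functions for which $f+\frac m2\|x\|^2$ and $\frac L2\|x\|^2-f$ are convex. Thus $\mathcal F_{L,L}$ consists of all functions with an $L$-Lipschitz gradient, and $\mathcal F_{0,L}$ consists of the convex ones. Throughout,

$$\lambda=\mu-1>0,\qquad p=\frac{L-m}2,\qquad q=\frac{L+m}2. \tag{5}$$

A function belongs to $\mathcal F_{m,L}$ exactly when $f-\frac p2\|x\|^2$ has a $q$-Lipschitz gradient. The threshold for this class will be

$$\alpha^*=\max_{t>0}A(t),\qquad A(t)=\frac{\mu t}{(1+t^2)\left(q\sqrt{1+\lambda^2t^2}+p\lambda t\right)}. \tag{6}$$

The maximum exists because $A$ is positive and tends to zero at $0$ and at infinity. We fix a maximizer $t_*$ and put

$$\gamma=1-\tfrac12\alpha^*L(1+t_*^2). \tag{7}$$

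## 3. Results and Discussion

We treat the steps $\alpha\le\alpha^*$ first and the steps $\alpha>\alpha^*$ second.

### 3.1. Global Convergence Properties

**Assumptions**

(A1) The function $f$ is bounded below.

(A2) The function $f$ belongs to $\mathcal F_{m,L}$.

**Lemma 1.** *We have $\alpha^*L\le1$, $t_*<1$, and $\gamma>0$. Moreover:*

*(i) If $m=0$, then $\alpha^*=1/L$ and $\gamma=(\mu-1)/(2\mu-1)$.*

*(ii) If $m=L$, then $\alpha^*=h(\mu)/L$ and $t_*^2=2/(1+w)$. The function $h$ increases from $1/2$ to $1$ on $(1,\infty)$.*

*Proof.* Put $v=\sqrt{1+\lambda^2t^2}-\lambda t$. Then $2\lambda tv=1-v^2$, and the last factor in the denominator of (6) equals $(L/v+mv)/2$. Hence

$$LA(t)\le\frac{2\mu tv}{1+t^2}=1-\frac{(t-v)^2}{1+t^2}, \tag{8}$$

so $\alpha^*L\le1$. By (6), $A'(t)<0$ for $t\ge1$. Thus $t_*<1$ and $\gamma>0$.

If $m=0$, then (8) is an equality. Since $t=v$ holds exactly when $t^2=1/(2\mu-1)$, we obtain (i).

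If $m=L$ and $T=t^2$, then

$$L^2A(t)^2=\frac{\mu^2T}{(1+T)^2(1+\lambda^2T)}.$$

The only critical point solves $2\lambda^2T^2+T=1$, so it is $T=2/(1+w)$. The value there is $2\mu^2T^2/(1+T)^3=h(\mu)^2$. For fixed $T$, the derivative with respect to $\mu$ has the sign of $1-\lambda T$, which is positive at the critical point. Therefore $h$ increases. Its limits follow from (3). □

**Theorem 2.** *Let (A1) and (A2) hold, and let $0<\alpha\le\alpha^*$. Then Algorithm A is well defined and*

$$\|d_k\|^2\le(1+t_*^2)\|g_k\|^2,\qquad f(x_{k+1})\le f(x_k)-\gamma\alpha\|g_k\|^2. \tag{9}$$

*Unless it stops at a stationary point, it satisfies $g_k\to0$ and*

$$\min_{k<K}\|g_k\|^2\le\frac{f(x_0)-\inf f}{\gamma\alpha K}\qquad(K\ge1). \tag{10}$$

*Proof.* Suppose that $g_k\ne0$ and $g_k^Td_k=-\|g_k\|^2$. Put $u=d_k^Ty_k/\|g_k\|^2$. Then $g_{k+1}^Td_k=(u-1)\|g_k\|^2$, so the denominator in (4) is $D\|g_k\|^2$, where

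$$D=u+\mu|u-1|\ge\max\{1,\ \mu-\lambda u\}. \tag{11}$$

The numerator in (4) is orthogonal to $g_{k+1}$. By induction, for any step size, the method is well defined and $g_k^Td_k=-\|g_k\|^2$. Consequently,

$$\|d_k\|^2=(1+t_k^2)\|g_k\|^2,\qquad t_k:=\frac{\|d_k+g_k\|}{\|g_k\|}. \tag{12}$$

We have $t_0=0$. Assume that $t_k\le t_*$ and $g_{k+1}\ne0$. Let $y^\perp$ be the component of $y_k$ orthogonal to $d_k$, and put

$$z=\frac{\|d_k\|\|y^\perp\|}{\|g_k\|^2},\qquad c=\alpha(1+t_k^2).$$

Replacing $y_k$ by $y^\perp$ does not change the numerator in (4). By Bessel's inequality, that numerator has norm at most $\|g_{k+1}\|\|d_k\|\|y^\perp\|$. Thus $t_{k+1}\le z/D$.

Assumption (A2) gives $\|y_k-p\alpha d_k\|\le q\alpha\|d_k\|$. Multiplying by $\|d_k\|/\|g_k\|^2$ and squaring, we obtain

$$(u-pc)^2+z^2\le q^2c^2. \tag{13}$$

The Cauchy–Schwarz inequality and $c\le A(t_*)(1+t_*^2)$ now yield

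$$z+\lambda t_*u\le c\left(q\sqrt{1+\lambda^2t_*^2}+p\lambda t_*\right)\le\mu t_*. \tag{14}$$

Hence $z\le t_*(\mu-\lambda u)\le t_*D$, and so $t_{k+1}\le t_*$. This proves the first inequality in (9). The second follows from

$$f(x_{k+1})\le f(x_k)-\alpha\|g_k\|^2+\tfrac12L\alpha^2\|d_k\|^2.$$

Summation gives $\gamma\alpha\sum_k\|g_k\|^2\le f(x_0)-\inf f$, which proves the remaining claims. □

**Corollary 3.** *Let $f\in\mathcal F_{0,L}$ and $\alpha=1/L$. If the level set $\{x:f(x)\le f(x_0)\}$ has finite diameter $R$, then*

$$f(x_k)-\min f\le\frac{2\mu-1}{\mu-1}\cdot\frac{LR^2}{k}\qquad(k\ge1). \tag{15}$$

*If $f$ is $\nu$-strongly convex, then*

$$f(x_k)-\min f\le\left(1-\frac{2\mu-2}{2\mu-1}\cdot\frac\nu L\right)^k\big(f(x_0)-\min f\big). \tag{16}$$

*Proof.* Put $\delta_k=f(x_k)-\min f$. Convexity gives $\delta_k\le R\|g_k\|$. As long as $\delta_{k+1}>0$, (9) therefore implies $1/\delta_{k+1}-1/\delta_k\ge\gamma/(LR^2)$. Strong convexity gives $\|g_k\|^2\ge2\nu\delta_k$, so $\delta_{k+1}\le(1-2\gamma\nu/L)\delta_k$. Now use Lemma 1(i). □

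### 3.2. Sharpness of the Threshold

In this subsection $\alpha>\alpha^*$. The step $\alpha$ on $f$ gives the same iterates as the step $1$ on $\alpha f$. This replacement multiplies $m$ and $L$ by $\alpha$ and divides $A$ by $\alpha$. We may therefore assume that

$$\alpha=1,\qquad A(t)\le\alpha^*<1\quad\text{for all }t>0. \tag{17}$$

We identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle a,b\rangle=\operatorname{Re}(\bar ab)$.

We shall prescribe triples $(x_k,g_k,f_k)$ and then find a function that takes these values and gradients. For two indices $j,k$, put

$$X=x_k-x_j,\qquad Y=g_k-g_j,\qquad E=f_k-f_j-\tfrac12\langle g_j+g_k,X\rangle,$$

and define their *margin* by

$$\Delta_{jk}=mL|X|^2+(L-m)\langle X,Y\rangle-|Y|^2-4q|E|. \tag{18}$$

**Lemma 4** (see [13, 14]). *A finite family of triples is interpolated by some $f\in\mathcal F_{m,L}$, in the sense that $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$, if and only if all its margins are nonnegative.*

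The cited condition for a $q$-Lipschitz gradient is $4q|E|\le q^2|X|^2-|Y|^2$. Applying it to $f-\frac p2|x|^2$ gives the form above.

We call a sequence of triples a *chain* if $x_{l+1}=x_l+d_l$ and $f_{l+1}=f_l+\frac12\langle g_l+g_{l+1},d_l\rangle$. In a chain, for $j<k$,

$$X=\sum_ld_l,\qquad Y=\sum_ly_l,\qquad E=\frac12\sum_{l<l'}\big(\langle y_l,d_{l'}\rangle-\langle y_{l'},d_l\rangle\big), \tag{19}$$

where the indices run from $j$ to $k-1$.

**Lemma 5.** *For a chain and a number $0<\sigma\le1$, put $a_l=y_l+\sigma md_l$ and $b_l=\sigma Ld_l-y_l$. If $\langle a_l,b_{l'}\rangle\ge0$ for all $l,l'$, then*

$$\Delta_{jk}\ge\sigma^{-1}\langle a_j,b_j\rangle+(\sigma^{-1}-1)|g_k-g_j|^2\qquad(j<k). \tag{20}$$

*Proof.* Expanding and using (19), we find

$$4q\sigma E=\sum_{l<l'}\big(\langle a_l,b_{l'}\rangle-\langle a_{l'},b_l\rangle\big),$$

$$\Delta_{jk}+4q|E|=\sigma^{-1}\sum_{l,l'}\langle a_l,b_{l'}\rangle+(1-\sigma)mL|X|^2+(\sigma^{-1}-1)|Y|^2.$$

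The first identity gives $4q|E|\le\sigma^{-1}\sum_{l\ne l'}\langle a_l,b_{l'}\rangle$. Inserting this in the second proves (20). □

We next describe steps of the method in the plane. Suppose that the current gradient is $g\neq0$ and the current direction is $d=-g(1+it)$, with $t\ge0$. Given $t'>0$ and $u\le1$, prescribe the next gradient as $g'=g+y$, where

$$y=\frac{u-i(\mu-\lambda u)t'}{1+t^2}\,d. \tag{21}$$

Then $\langle d,y\rangle=u|g|^2$, so $D=\mu-\lambda u$ in (11). The identity $\langle g',id\rangle d-\langle g',d\rangle id=-i|d|^2g'$ turns (4) into

$$d'=-g'(1-it'),\qquad\text{with}\qquad\frac{g'}g=\frac{1-u+i\big((\mu-\lambda u)t'-t\big)}{1-it}. \tag{22}$$

If instead $d=-g(1-it)$, we conjugate all the multipliers in (21) and (22). We call either version the *move* $(t\to t';u)$. Consecutive moves alternate between the two versions. Since $\mu-\lambda u\ge1$, a move with $t'>t$ has $g'\ne0$.

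The following lemma is the main step. It shows that, above the threshold, the ratio $t_k$ in (12) can be raised to any level.

**Lemma 6.** *For every sufficiently large $T$, there is a finite chain with indices $0,\dots,N$ such that:*

*(i) it starts with $g_0=-1$ and $d_0=1$, and it consists of moves;*

*(ii) $g_0,\dots,g_{N-1}$ are nonzero, and the last move is $(T\to T;1)$, so that $g_N=0$;*

*(iii) $\Delta_{jk}>0$ for all $j<k$.*

*Proof.* We first keep $t$ constant, then treat the start from $t=0$, and finally let $t$ increase slowly.

*Part 1.* For $t>0$, put $\varphi=\arctan t$, $\zeta=\arctan(\lambda t)$, $\omega=-ie^{i\zeta}$, and

$$U(t)=\frac\mu\lambda\,\sin\zeta\;\frac{p+q\sin\zeta}{q+p\sin\zeta}. \tag{23}$$

Since $0\le p\le q$, the function $U$ increases strictly from $0$ to $\mu/\lambda>1$, and $U(t)\ge\sin^2\zeta$. Define $\hat t$ by $U(\hat t)=1$, and put $u(t)=\min\{U(t),1\}$.

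Let $Z(t)$ be the infinite chain that starts with $g_0=-1$ and $d_0=1+it$ and repeats the move $(t\to t;u(t))$. For $t\ge\hat t$ we have $g_1=0$, and we take all later gradients and directions to be zero. By (22),

$$|g_{l+1}|=r|g_l|,\qquad d_1=re^{i(\zeta-\varphi)}d_0,\qquad(d_{l+2},y_{l+2})=r^2(d_l,y_l), \tag{24}$$

where

$$r=r(t)=(1-u(t))\frac{\cos\varphi}{\cos\zeta}\le\cos\zeta\cos\varphi<1. \tag{25}$$

Suppose first that $t\le\hat t$, and put $\sigma=A(t)$. From (6) and (23),

$$(1+t^2)\sigma=\frac{\mu t\cos\zeta}{q+p\sin\zeta},\qquad\mu-\lambda U(t)=\frac{\mu q\cos^2\zeta}{q+p\sin\zeta}.$$

Thus (21) becomes

$$y_0=\sigma(p+q\omega)d_0,\qquad y_1=\sigma(p+q\bar\omega)d_1. \tag{26}$$

The vectors of Lemma 5 are therefore

$$a_0=\sigma q(1+\omega)d_0,\quad b_0=\sigma q(1-\omega)d_0,\quad a_1=\sigma q(1+\bar\omega)d_1,\quad b_1=\sigma q(1-\bar\omega)d_1.$$

Since $|\omega|=1$, we have $\langle a_0,b_0\rangle=\langle a_1,b_1\rangle=0$. Since $(1-\bar\omega^2)e^{i\zeta}=2\cos\zeta$, we also have

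$$\langle a_0,b_1\rangle=\langle a_1,b_0\rangle=2\sigma^2q^2r|d_0|^2\cos\zeta\cos\varphi\ge0. \tag{27}$$

By (24), all the products $\langle a_l,b_{l'}\rangle$ are nonnegative. Lemma 5 and (17) give

$$\Delta_{0k}\ge(1/\alpha^*-1)(1-r(t))^2\qquad(k\ge1). \tag{28}$$

If $t\ge\hat t$, then $X=1+it$, $Y=1$, and $E=0$ for every pair $(0,k)$. Hence $\Delta_{0k}=mL(1+t^2)+L-m-1$. This is nondecreasing in $t$, and it is positive at $\hat t$ by (28).

It follows that the margins $\Delta_{0k}$ of $Z(t)$ have a positive lower bound that is uniform for $k\ge1$ and for $t$ in any compact subset of $(0,\infty)$.

*Part 2.* For $0<\tau<\hat t$, let $Z^0(\tau)$ be the chain that starts with $g_0=-1$ and $d_0=1$, makes the move $(0\to\tau;u(\tau))$, and then repeats $(\tau\to\tau;u(\tau))$. As in (26), the quotient $y_l/d_l$ equals $\sigma_l(p+q\omega)$ or its conjugate. Here $\sigma_0=(1+\tau^2)A(\tau)$, and $\sigma_l=A(\tau)$ for $l\ge1$.

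Let $\tau\to0$. Then $\sigma_l\to0$ and $d_1,d_2\to1$. Since $d_{l+2}=r^2d_l$ for $l\ge1$, we obtain $\arg d_l\to0$ uniformly in $l$.

Now form $a_l$ and $b_l$ with $\sigma=1$. Then $b_l/d_l\to L$ uniformly. Up to conjugation,

$$a_l/d_l=(1-\sigma_l)m+\sigma_lq(1+\omega).$$

Once $\sigma_l<1$, this number is nonzero and its argument has modulus at most $\pi/4$. Hence, for small $\tau$, all the products $\langle a_l,b_{l'}\rangle$ are positive. Fix such a $\tau$. By Lemma 5, the margins of $Z^0(\tau)$ satisfy $\Delta_{0k}\ge\langle a_0,b_0\rangle>0$ for all $k\ge1$.

*Part 3.* Fix $T\ge\hat t$. Put $t_0=0$, take equally spaced numbers $\tau=t_1<\dots<t_{N-1}=T$, and put $t_N=T$. Starting with $g_0=-1$ and $d_0=1$, make the moves $(t_l\to t_{l+1};u(t_{l+1}))$ for $0\le l<N$. Properties (i) and (ii) hold. We show that (iii) holds for large $N$.

The multipliers in (21) and (22) are uniformly continuous functions of $(t_l,t_{l+1})\in[0,T]^2$. By (25), there is a number $\bar r<1$ with $r(t)\le\bar r$ on $[\tau,T]$ such that, for all large $N$,

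$$|g_{l+1}|\le\bar r|g_l|\qquad(1\le l<N).$$

Consider the part of the chain that begins at an index $j\ge1$. The signs of the margins are unchanged by rotations, by reflections, and by the scaling $(x,g,f)\mapsto(sx,sg,s^2f)$. We may therefore normalize this part so that $g_j=-1$ and $d_j=1+it_j$, and compare it with $Z(t_j)$. For $j=0$, we compare the chain with $Z^0(\tau)$.

For each fixed $l$, the pair $(d_{j+l},y_{j+l})$ differs from the $l$th pair of the comparison chain by an amount that tends to zero as $N\to\infty$, uniformly in $j<N-l$. Both pairs are bounded by $C\bar r^{\,l}$, with $C$ independent of $j$, $l$, and $N$. Hence the sum over $l$ of the norms of these differences tends to zero uniformly in $j$.

By (18) and (19), the normalized margin $\Delta_{jk}$ then differs from the comparison margin $\Delta_{0,k-j}$ by $o(1)$, uniformly in $j<k\le N$. Parts 1 and 2 bound the comparison margins below by a positive constant independent of $N$. This proves (iii). □

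**Lemma 7.** *Let $m>0$. A finite family of triples with $\Delta_{jk}>0$ for all $j\neq k$ is interpolated by a $C^\infty$ function in $\mathcal F_{m,L}$ that has bounded level sets and is affine near each $x_k$.*

*Proof.* Positive margins force the points to be distinct. They remain positive when $(m,L)$ is replaced by $(\sigma m,\sigma L)$ for some $\sigma<1$ close to $1$. Lemma 4 gives an interpolant $f\in\mathcal F_{\sigma m,\sigma L}$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$, and equal to $0$ on $[2,\infty)$. Let $P_k$ be the affine function tangent to $f$ at $x_k$, and let $P=\frac{\sigma L}2|x|^2$. Near $x_k$ and near infinity, respectively, replace $f$ by

$$P_k+\chi(-\delta\ln|x-x_k|)(f-P_k),\qquad P+\chi(\delta\ln|x|)(f-P).$$

For small $\delta>0$, the modified regions are disjoint.

Let $\rho$ denote $|x-x_k|$ or $|x|$, as appropriate. The function multiplied by $\chi$ is $O(\rho^2)$, and its gradient is $O(\rho)$. The first two derivatives of the cutoff are $O(\delta/\rho)$ and $O(\delta/\rho^2)$. Thus the new function has a locally Lipschitz gradient. Almost everywhere, its Hessian is within $O(\delta)$ of a convex combination of matrices with spectra in $[-\sigma m,\sigma L]$. It therefore lies in $\mathcal F_{m,L}$ for small $\delta$.

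Convolution with a sufficiently narrow radial mollifier makes this function smooth. It preserves the class, the quadratic growth at infinity, and the affine functions in smaller neighborhoods of the $x_k$. □

**Theorem 8.** *Let $\mu>1$ and $\alpha>\alpha^*$.*

*(a) If $0<m\le L$, there are a $C^\infty$ function $f\in\mathcal F_{m,L}$ on $\mathbb R^2$ with bounded level sets and an open disc of starting points such that, from each of them, Algorithm A is periodic and $\inf_k\|g_k\|>0$.*

*(b) If $m=0$, there are a function $f\in\mathcal F_{0,L}$ on $\mathbb R^2$ that has a minimizer and a starting point such that $f(x_{k+1})>f(x_k)$ for some $k$.*

*Proof.* We use the normalization (17). Take the chain of Lemma 6, with $T$ specified below. Replace its last move by $(T\to T+\epsilon;1)$, keeping $x_N$ and $f_N$. Then $g_N$ and $d_N$ are nonzero and of size $O(\epsilon)$. By Lemma 6(iii) and continuity:

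(P) Every triple sufficiently close to $(x_N,0,f_N)$ has a positive margin with each of the triples $0,\dots,N-1$.

*Proof of (b).* Choose $T$ with $L(1+T^2)>2$, and put

$$Q(x)=f_N+\langle g_N,x-x_N\rangle+\tfrac L2|x-x_N|^2.$$

Add the triples of $Q$ at $x_{N+1}=x_N+d_N$ and at its minimizer $x_N-g_N/L$. These two triples and triple $N$ have nonnegative margins with one another, because $Q\in\mathcal F_{0,L}$. For small $\epsilon$, (P) covers the remaining new pairs.

Lemma 4 gives a convex interpolant. It has a stationary point, which is a minimizer. On this function, Algorithm A visits $x_0,\dots,x_{N+1}$, and

$$f(x_{N+1})-f(x_N)=\left(\tfrac L2\big(1+(T+\epsilon)^2\big)-1\right)|g_N|^2>0.$$

*Proof of (a), Part 1: an arbitrarily long step.* Put $\eta=m/5$. If two triples have equal function values, $X\neq0$, and gradients of modulus at most $\eta|X|$, then (18) gives

$$\Delta\ge(mL-4L\eta-4\eta^2)|X|^2>0. \tag{29}$$

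Choose $T\ge\max\{4,1/\eta\}$, so that $t_N=T+\epsilon$ satisfies the same bound. Let $M>N$. For $N\le k\le M-2$, make the moves $(t_k\to\frac32t_k;1)$. For $k=M-1$, make the move $(t_k\to t_k+\eta(1+t_k^2);1)$. Assign the value $f_N$ to all the new points.

By (22), a move with $u=1$ satisfies, up to conjugation,

$$\frac{d'}d=\frac{(t'-t)(t'+i)}{1+t^2}. \tag{30}$$

For $t'=\frac32t$ and $t\ge4$, the modulus of (30) lies in $[\frac23,\frac34]$, and its argument lies in $(0,1/t')$. The directions $d_N,\dots,d_{M-1}$ therefore decrease in length and turn through a total angle of at most $2/T\le\frac12$. Consequently,

$$|x_k-x_j|\ge|d_j|,\qquad|x_k-x_N|\le4|d_N|\qquad(N\le j<k\le M).$$

Moreover, $|g_k|\le|d_k|/t_k\le\eta|d_k|$ for $N\le k<M$, and $|g_M|=\eta|d_{M-1}|$. By (29), the margins among the triples $N,\dots,M$ are positive.

These triples are within $O(\epsilon)$ of $(x_N,0,f_N)$, uniformly in $M$. By (P), we can fix $\epsilon$ so that all margins among $0,\dots,M$ are positive for every $M$. All these triples stay in a bounded set independent of $M$.

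Each move $(t\to\frac32t;1)$ multiplies $t^2|d|$ by at least $\frac94\cdot\frac23=\frac32$. Hence, as $M\to\infty$,

$$g_M\to0,\qquad|d_M|\ge t_M|g_M|\ge\eta^2t_{M-1}^2|d_{M-1}|\to\infty. \tag{31}$$

*Part 2: return to a rotated initial state.* Put $\hat d=d_M/|d_M|$. For $s\in[\frac14,\frac34]$, prescribe $g_{M+1}=is\hat d$ and $f_{M+1}=f_0$ at $x_{M+1}=x_M+d_M$. Since $g_{M+1}$ is orthogonal to $d_M$, formula (4) gives

$$d_{M+1}=-g_{M+1}+\beta d_M,\qquad\beta=\frac{s^2-\langle g_{M+1},g_M\rangle}{|g_M|^2}\to+\infty. \tag{32}$$

At $x_{M+2}=x_{M+1}+d_{M+1}$, prescribe $g_{M+2}=g_{M+1}+\xi d_{M+1}$, where $\xi>0$ is determined by $|g_{M+2}|=1$. Now $y_{M+1}$ is parallel to $d_{M+1}$. The numerator in (4) vanishes, so $d_{M+2}=-g_{M+2}$.

The vector $g_{M+2}$ depends continuously on $s$. By (31) and (32),

$$g_{M+2}/\hat d\to\sqrt{1-s^2}+is$$

uniformly in $s$. For large $M$, the vector $g_{M+2}$ therefore sweeps an arc of more than $30^\circ$. We can thus choose $s$ so that $g_{M+2}=\varrho g_0$, where $\varrho^{36}=1$ and $\varrho\ne1$.

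*Part 3: closing the cycle.* The map $\Phi(x)=x_{M+2}+\varrho(x-x_0)$ is a rotation whose order $K\ge2$ divides $36$. Take the triples

$$\big(\Phi^l(x_k),\ \varrho^lg_k,\ f_k\big),\qquad0\le k\le M+1,\quad0\le l<K. \tag{33}$$

Formula (4) commutes with rotations. These triples therefore describe a periodic run of Algorithm A, and none of their gradients is zero.

The margins within each rotated copy of the triples $0,\dots,M$ are positive by Part 1. For every other pair, the distance $|X|$ tends to infinity with $M$, uniformly over the pairs. For pairs within one copy, this follows from (31). For different copies, the points $\Phi^l(x_0)$ are at least $\sin(\pi/36)\,|x_{M+2}-x_0|$ apart, and $|x_{M+2}-x_0|\sim|d_{M+1}|$. By (32), each copy has diameter $|d_M|+O(1)=o(|d_{M+1}|)$.

All gradients and values in (33) are bounded independently of $M$. Thus these other pairs have margins $mL|X|^2-O(|X|+1)$, which are positive for large $M$.

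Apply Lemma 7 to (33). The resulting function is affine near each of the finitely many points. A sufficiently small shift of $x_0$ therefore shifts every iterate by the same vector and leaves all gradients unchanged. This gives the required disc. □

### 3.3. Numerical Discussion

Table 1 evaluates the formulas of Lemma 1 for the class $\mathcal F_{L,L}$. The entries are rounded values of proved constants, and no experiments are involved.

Table 1: Constants for functions with an $L$-Lipschitz gradient.

| $\mu$ | Threshold $\alpha^*L$ | Direction bound $1+t_*^2$ | Decrease constant $\gamma$ |
|---|---|---|---|
| 1.1 | 0.547 | 1.981 | 0.458 |
| 1.5 | 0.681 | 1.732 | 0.410 |
| 2 | 0.770 | 1.500 | 0.423 |
| 5 | 0.914 | 1.162 | 0.469 |
| 10 | 0.958 | 1.076 | 0.485 |

At the value $\mu=2$ used in [4], the step $0.76/L$ converges on every function in this class that is bounded below, whereas the step $0.77/L$ can cycle. No $\mu>1$ makes the step $1/L$ safe on the whole class, although every $\mu>1$ makes it safe on the convex members.

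In one dimension, the numerator in (4) vanishes and the method is gradient descent, which converges for $\alpha<2/L$. The plane is therefore the smallest space in which the threshold appears. These are worst-case statements, and we do not claim that a constant step is faster in practice than a line search.

## 4. Conclusion

The parameter $\mu>1$ of the BZA method allows the line search to be replaced by a constant step, and its size determines how long that step may be. For $0<m\le L$, the gradients tend to zero from every starting point on every function in $\mathcal F_{m,L}$ that is bounded below if and only if $\alpha\le\alpha^*$, with $\alpha^*$ given by (6). For general Lipschitz gradients this is the closed formula (3). For convex functions, $1/L$ is the exact threshold for monotone decrease, and that step gives the rates (15) and (16). Whether the method still converges on all smooth convex functions with a minimizer for some steps above $1/L$ is not decided here.
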